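\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Unbiased Tail Extrapolation and the Limits of Pooling\\ for Extreme Quantile Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Attribution studies average extreme quantile treatment effects over many sites, each with its own tail and few exceedances. Averaging fitted quantiles removes their noise but not their bias. We show that every quantile of a generalised Pareto distribution with unknown scale and unknown shape $\xi<1$ has an explicit, exactly unbiased estimator of finite variance based on two excesses. We then consider $N$ independent sites with $k$ generalised Pareto excesses per treatment arm, bounded scales, and arbitrary shapes in a compact interval that surrounds zero and lies below one. At a fixed quantile level, the average effect is estimable at rate $(Nk)^{-1/2}$ for every $k\ge2$, while no uniformly consistent estimator exists for $k=1$. We also determine how far pooling can extrapolate. Relative to the largest quantile excess that the model allows, the minimax error vanishes if and only if the logarithm $L\ge1$ of the extrapolation factor is $o\{\lambda^{3/2}(\lambda+k)^{1/2}\}$, where $\lambda=\log(eN)$. Finally, we treat unconfounded observational records of length $n$ whose tails are generalised Pareto up to a remainder of polynomial order $\beta$. If the propensity scores are accurate enough, $N\le n^{2\beta}$ and $L=O(\sqrt k)$, the method attains the minimax rate of a single homogeneous sample of size $Nn$.
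\end{abstract}

\section{Introduction}\label{sec:intro}

Decisions about flood defences, insurance and climate policy depend on how an intervention changes the most severe outcomes. This change is measured by the extreme quantile treatment effect (eQTE), the difference between high quantiles of two potential outcomes. \citet{firpo} estimated quantile treatment effects under unconfoundedness, and \citet{zhang} studied them at levels approaching the edge of the sample.

Beyond that edge one must extrapolate. \citet{deuber} did so for heavy tails. \citet{li} proposed a tail-calibrated estimating equation. It is built on a signal, integrated over quantile levels, that is required to be unbiased and is implemented with a fitted generalised Pareto distribution (GPD). \citet{carl} have since developed likelihood, moment and Bayesian inference in all three domains of attraction, and \citet{wang} have studied covariate-specific effects. The limit theory in these papers concerns one population with a growing number of tail observations.

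A single record is often too short to determine an eQTE, so applied work trades space for time. The main empirical finding of \citet{li}, for example, is an average of eQTEs over 23 Austrian stations, together with the suggestion that much of the variation between stations is noise. Single-population theory does not cover this step. Every site brings its own tail parameters, which is an incidental parameter problem \citep{neyman}. The biases of the fitted quantiles persist however many sites are added. Can many short records replace a long one when nothing links their tails? If so, how far can they extrapolate?

We answer these questions for independent sites whose shapes lie in a compact interval surrounding zero and below one. First, we construct a signal that is exactly unbiased for any GPD quantile. It needs two excesses and fits no parameter, and one excess per site is not enough (Theorem~\ref{thm:unbiased}). Second, for $N$ sites with $k\ge2$ GPD excesses per arm and comparable scales, we obtain Gaussian inference for the average eQTE at a fixed level, with no restriction on $N/k$ (Theorem~\ref{thm:clt}). Third, we give upper and lower minimax bounds in the GPD model for all $N$ and $k\ge2$, which identify the exact range of consistent extrapolation (Theorem~\ref{thm:minimax}). Sites and exceedances are interchangeable for precision, but the range grows only polylogarithmically with the number of sites. Fourth, we allow observed confounders, random thresholds and approximately GPD tails. Under conditions on the number of sites, the level and the propensity scores, heterogeneity still costs nothing in the minimax rate (Theorem~\ref{thm:obs}).

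Section~\ref{sec:background} sets out the problem and earlier work. Section~\ref{sec:signal} constructs the signal, and Section~\ref{sec:theory} states the theorems. Section~\ref{sec:conclusion} discusses their scope. The longer proofs are in Appendix~\ref{app:proofs}.

\medskip\noindent\textbf{A note on notation.}
Sites are indexed by $s=1,\dots,N$ and treatment arms by $d\in\{0,1\}$. The variables $E,E_1,E_2,\dots$ are independent standard exponentials. We put
\[
q_t(z)=\int_0^t e^{zx}\,dx=\frac{e^{tz}-1}{z},
\]
so that $\mathrm{GPD}(\sigma,\xi)$ is the law of $\sigma q_E(\xi)$. Removable singularities are filled in by continuity. We write $\bar F=1-F$ and $\|Z\|_r=(\E|Z|^r)^{1/r}$. We fix $\Xi=[\underline\xi,\bar\xi]$ with $\underline\xi<0<\bar\xi<1$, and $\nu\in(2,3]$ with $\nu\bar\xi<2$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise they depend only on $\Xi$ and $\nu$.

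\section{Background}\label{sec:background}

Let $Q_{s,d}$ be the quantile function of the potential outcome $Y_d$ at site $s$. The site effects and the \emph{regional eQTE} at level $\tau$ are
\[
\delta_s=Q_{s,1}(\tau)-Q_{s,0}(\tau),\qquad \bar\delta=\frac1N\sum_{s=1}^N\delta_s .
\]
We begin with the peaks-over-threshold model, which isolates the difficulty caused by heterogeneity. Section~\ref{sec:obs} replaces it with an observational model.

\begin{assumption}[Heterogeneous threshold model]\label{ass:pot}
For each $(s,d)$, the threshold $u_{s,d}=Q_{s,d}(p_u)$ is known, and the excess of $Y_d$ over it has law $\mathrm{GPD}(\sigma_{s,d},\xi_{s,d})$. We observe $k$ such excesses for each $(s,d)$, all independent. The parameters $(\sigma_{s,d},\xi_{s,d})$ are arbitrary points of $(0,1]\times\Xi$.
\end{assumption}

The upper bound $1$ on the scales is a choice of units. For $\tau>p_u$,
\[
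Q_{s,d}(\tau)=u_{s,d}+\sigma_{s,d}\,q_L(\xi_{s,d}),\qquad L=\log\frac{1-p_u}{1-\tau}.
\]
Thus $e^L$ is the factor by which the return period is extrapolated.

\subsection{Existing approaches to pooling extremes}

Regional frequency analysis assumes that the sites share a distribution up to scale \citep{hosking}. \citet{chen} and \citet{daouia} pool estimators of a common positive shape. The former allow a fixed number of exceedances per sample and recover the accuracy of the combined sample. \citet{momoki} link different shapes through a mixed effects model, with all local sample sizes growing.

Without such links, the obvious estimator is the average of the fitted site effects. Its bias is already visible in the Pareto submodel $\sigma=\xi>0$, where the quantile excess is $e^{L\xi}-1$. The maximum likelihood estimator $\hat\xi$ is a mean of $k$ exponentials, so
\[
\E e^{L\hat\xi}=(1-L\xi/k)^{-k}\ge e^{L\xi}\{1+L^2\xi^2/(2k)\}\qquad(L\xi<k).
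\]
At a fixed level, the average is in general inconsistent for fixed $k$. Its bias is negligible relative to its standard error only if $N=o(k)$.

\subsection{Unbiased estimation in the tail}

\citet{giles} remove the leading bias of the GPD maximum likelihood estimator. Exact results are available for the shape. If $Z_1,Z_2$ are independent GPD excesses, then
\begin{equation}\label{eq:elemental}
\E\log\frac{(Z_1-Z_2)^2}{Z_1Z_2}=\xi .
\end{equation}
This is the simplest elemental estimator of \citet{mcrobiea} and the kernel of the U-statistic of \citet{oorschot}. For extrapolation, \citet{mcrobieb} seeks predictors with approximately the right exceedance probability, a property that does not pass to averages. To our knowledge, no exactly unbiased estimator of a GPD quantile has been given when both parameters are unknown. Our starting point is that the statistic in \eqref{eq:elemental} has a simple distribution, as well as a simple mean.

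\section{The unbiased tail signal framework}\label{sec:signal}

\subsection{The distribution of a pair of excesses}

For independent $Z_1,Z_2\sim\mathrm{GPD}(\sigma,\xi)$, put
\[
\bar Z=\frac{Z_1+Z_2}{2},\qquad R=\frac{(Z_1-Z_2)^2}{4Z_1Z_2}.
\]
Let $R_0$ be independent of $E$, with distribution function $F_0(r)=\{r/(1+r)\}^{1/2}$ on $r>0$.

\begin{lemma}[Pair identity]\label{lem:pair}
For all $\sigma>0$, $\xi\in\R$ and measurable $\varphi\ge0$,
\[
\E\varphi(R)=\E\varphi(e^{\xi E}R_0),\qquad
\E\{\bar Z\varphi(R)\}=\E\{\sigma q_E(\xi)\,\varphi(e^{\xi E}R_0)\}.
\]
\end{lemma}

Thus $\log R$ is distributed as $\xi E$ plus independent noise whose law involves no parameter. The noise can be removed exactly by the operator
\[
\K[H](x)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{H(x+\mathrm iy)}{(1+e^{\mathrm iy})^{1/2}}\,dy,\qquad x\in\R,
\]
where the square root is the principal one. By conjugate symmetry, $\K[H]$ is real whenever $H$ is holomorphic and real on $\R$.

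\begin{lemma}[Exact deconvolution]\label{lem:deconv}
Let $H$ be holomorphic near the strip $|\operatorname{Im}z|\le3\pi/2$, with at most polynomial growth on it. Then $\E\,\K[H](x+\log R_0)=H(x)$ for every $x\in\R$.
\end{lemma}

The idea of cancelling real noise by an imaginary shift is familiar from Gaussian measurement error models \citep{stefanski}.

\subsection{Integrated signals}

For $m\ge0$ define
\[
a_m=\bar Z\;\K\!\left[\frac{z^{m+1}}{(m+1)!\,(e^z-1)}\right]\!(\log R),\qquad
b_m=\K\!\left[\frac{z^m}{m!}\right]\!(\log R).
\]
The two lemmas will give $\E a_m=\sigma\xi^m$ and $\E b_m=\xi^m$. Here $b_0=1$, and $b_1$ is the statistic in \eqref{eq:elemental}.

Given $k\ge2$ excesses, form $J=\lfloor k/2\rfloor$ disjoint pairs. From pair $j$ compute $A_j(t)=\sum_m a_mt^m/m!$ and $B_j(t)=\sum_m b_mt^m/m!$, and set
\[
G(t)=\frac1J\sum_{j=1}^J A_j(t/J)\prod_{l\ne j}B_l(t/J).
\]
Each pair is responsible for a fraction $1/J$ of the extrapolation, and $G(t)$ estimates $\sigma e^{t\xi}$. For an entire function $g(z)=\sum_m g_mz^m$, the \emph{tail signal} is
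\[
S_k[g]=\sum_{m\ge0}g_m\,G^{(m)}(0).
\]
For a quantile it is an integral over levels, $S_k[q_L]=\int_0^LG(t)\,dt$. With two excesses it takes the form
\begin{equation}\label{eq:explicit}
S_2[q_L]=\frac{Z_1+Z_2}{4\pi}\int_{-\pi}^{\pi}
\frac{I_0\big(2\sqrt{L(\log R+\mathrm iy)}\big)-1}{(Re^{\mathrm iy}-1)\,(1+e^{\mathrm iy})^{1/2}}\,dy,
\end{equation}
where $I_0(2\sqrt z)=\sum_m z^m/(m!)^2$ is the modified Bessel function. Under Assumption~\ref{ass:pot} our estimators are
\begin{equation}\label{eq:estimator}
\hat Q_{s,d}=u_{s,d}+S_k[q_L],\qquad \hat\delta_s=\hat Q_{s,1}-\hat Q_{s,0},\qquad \hat\delta=\frac1N\sum_s\hat\delta_s,
\end{equation}
with each signal computed from the excesses of its own site and arm.

\section{Theoretical properties}\label{sec:theory}

All our upper bounds follow from one moment inequality. It is proved in Appendix~\ref{app:proofs}, together with Lemmas~\ref{lem:pair} and~\ref{lem:deconv}.

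\begin{lemma}[Moments of the signal]\label{lem:moment}
Let $g$ be entire, and let $S_k[g]$ be computed from $k\ge2$ independent $\mathrm{GPD}(\sigma,\xi)$ excesses, with $\sigma>0$ and $\xi\in\Xi$. Then $\E S_k[g]=\sigma g(\xi)$ and
\begin{equation}\label{eq:moment}
\big\|S_k[g]-\sigma g(\xi)\big\|_\nu\le
\sigma\left\{\frac{C|g(\xi)|}{\sqrt k}+\sum_{i\ge1}\frac{|g^{(i)}(\xi)|}{i!}\Big(\frac{Ci}{i+k}\Big)^{i/2}\right\}.
\end{equation}
\end{lemma}

\subsection{Unbiasedness, identification and asymptotic normality}

\begin{theorem}[Two excesses suffice, and one does not]\label{thm:unbiased}
Let $L>0$.
\begin{enumerate}
\item[(i)] For every $k\ge2$, $\sigma>0$ and $\xi<1$, the signal $S_k[q_L]$ is unbiased for the $(1-e^{-L})$-quantile $\sigma q_L(\xi)$ of $\mathrm{GPD}(\sigma,\xi)$ and has finite variance. For $\xi\in\Xi$,
\begin{equation}\label{eq:qbound}
\big\|S_k[q_L]-\sigma q_L(\xi)\big\|_\nu\le C\sigma q_L(\xi)\,\frac{1+L}{\sqrt k}\,e^{CL^2/k}.
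\end{equation}
\item[(ii)] Under Assumption~\ref{ass:pot} with $k=1$, no estimator of $\bar\delta$ is uniformly consistent as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $0\le q_L^{(i)}(\xi)\le L^iq_L(\xi)$, and $\sum_{i\ge1}x^ii^{i/2}/i!\le Cxe^{Cx^2}$ for $x\ge0$. Apply Lemma~\ref{lem:moment}. The signal does not depend on $\Xi$, and every $\xi<1$ belongs to an admissible $\Xi$.

(ii) The law $\mathrm{GPD}(x/r,-1/r)$ is that of $x\,\mathrm{Beta}(1,r)$, and its quantile is $x(1-e^{-L/r})$. For $r'>r$, a $\mathrm{Beta}(1,r')$ variable is the product of independent $\mathrm{Beta}(1,r)$ and $\mathrm{Beta}(1+r,r'-r)$ variables. Hence one excess has the same law under the fixed parameter $(1/r',-1/r')$ as under the random parameter $(x/r,-1/r)$ with $x\sim\mathrm{Beta}(1+r,r'-r)$. The two mean quantiles are
\[
1-e^{-L/r'}\qquad\text{and}\qquad\frac{1+r}{1+r'}\,(1-e^{-L/r}).
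\]
The function $r\mapsto(1+r)(1-e^{-L/r})$ is analytic and nonconstant on $(0,\infty)$. The means therefore differ for some $r'>r\ge\max(1,1/|\underline\xi|)$, and both parameters then lie in $(0,1]\times\Xi$. Fix the control arm and draw the treated parameters independently in either way. The data have the same law in both cases, while $\bar\delta$ concentrates around values that differ by a fixed amount.
\end{proof}

The same formula serves heavy, light and bounded tails. Its variance is finite even for $1/2\le\xi<1$, where the variance of the data is not.

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Let Assumption~\ref{ass:pot} hold with $L>0$ fixed and the scales bounded away from zero. Let $N\to\infty$, with $k=k_N\ge2$ arbitrary.
\begin{enumerate}
\item[(i)] We have $\E\hat\delta=\bar\delta$, $\Var\hat\delta\asymp(Nk)^{-1}$ and $(\hat\delta-\bar\delta)/(\Var\hat\delta)^{1/2}\xrightarrow{d}\mathcal N(0,1)$. The interval
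\begin{equation}\label{eq:ci}
\hat\delta\pm\frac{z_{1-\alpha/2}}{N}\Big\{\sum_s(\hat\delta_s-\hat\delta)^2\Big\}^{1/2}
\end{equation}
has asymptotic coverage at least $1-\alpha$.
\item[(ii)] Let $k\ge4$, and compute $\hat\delta_s'$ and $\hat\delta_s''$ from two disjoint groups of $\lfloor k/2\rfloor$ excesses per arm. Write $\hat\delta',\hat\delta''$ for their averages. The interval
\[
\frac{\hat\delta'+\hat\delta''}{2}\pm\frac{z_{1-\alpha/2}}{2N}\Big\{\sum_s(\hat\delta_s'-\hat\delta_s'')^2\Big\}^{1/2}
\]
has asymptotic coverage exactly $1-\alpha$. Moreover, $N^{-1}\sum_s(\hat\delta_s'-\hat\delta')(\hat\delta_s''-\hat\delta'')$ is unbiased for the between-site variance $v_\delta=N^{-1}\sum_s(\delta_s-\bar\delta)^2$, with variance $O\{(v_\delta+1/k)/(Nk)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Constants may depend here on $L$ and on the lower bound for the scales. For $0\le u<1$, let $\Lambda_u$ be the likelihood ratio of $k$ copies of $(1-u)E$ against $k$ copies of $E$. Direct integration gives
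\begin{equation}\label{eq:kernel}
\E\Lambda_u\Lambda_{u'}=(1-uu')^{-k}.
\end{equation}
Replacing $E$ by $(1-u)E$ multiplies $(\sigma,\xi)$ by $1-u$ and changes the quantile to $\sigma q_{(1-u)L}(\xi)$. Take $u=1/(2\sqrt k)$. The mean of the signal then changes by at least $c/\sqrt k$, whereas $\Var\Lambda_u\le1/3$. The Cauchy--Schwarz inequality gives $\Var S_k[q_L]\ge c/k$.

Put $e_s=\hat\delta_s-\delta_s$. The independent centred variables $\sqrt k\,e_s$ have variances bounded below and, by \eqref{eq:qbound}, bounded $\nu$th moments. Lyapunov's theorem gives the normal limit. Let $v=N^{-1}\sum_s\Var e_s$. We have
\[
\frac1N\sum_s(\hat\delta_s-\hat\delta)^2=v_\delta+\frac1N\sum_s(e_s-\bar e)^2+\frac2N\sum_s(\delta_s-\bar\delta)e_s .
\]
The second term is $v\{1+o_P(1)\}$, since the $ke_s^2$ are uniformly integrable. The third has standard deviation at most $C(v_\delta v/N)^{1/2}$. The sum is therefore $(v_\delta+v)\{1+o_P(1)\}$, which proves (i).

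For (ii), the same moment bounds hold, and $(\hat\delta_s'-\hat\delta_s'')^2/4$ is unbiased for the variance of $(\hat\delta_s'+\hat\delta_s'')/2$. The coverage follows as before. With $P$ the centring matrix, the last estimator equals $v_\delta+N^{-1}\{\delta^\top P(e'+e'')+e'^\top Pe''\}$, where $\delta=(\delta_s)$ and the error vectors $e',e''$ are independent. The two terms in braces have mean zero and variances $O(Nv_\delta/k)$ and $O(N/k^2)$.
\end{proof}

Part (ii) separates true spatial variation in the effect from estimation noise, using four excesses per site and arm.

\subsection{Minimax risk and the range of extrapolation}

We now let $L$ vary. Under Assumption~\ref{ass:pot}, define
\[
\Risk(N,k,L)=\inf_{\tilde\delta}\,\sup\;\frac{\|\tilde\delta-\bar\delta\|_2}{q_L(\bar\xi)},
\]
where the infimum is over all estimators and the supremum is over all arrays of parameters. The normaliser is the largest quantile excess in the model, so an estimator that ignores the excesses has risk of order one. Put
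\[
\lambda=\log(eN),\qquad L^*=\lambda^{3/2}(\lambda+k)^{1/2}.
\]

\begin{theorem}[Trading space for time]\label{thm:minimax}
Let $N\ge1$, $k\ge2$ and $L\ge1$.
\begin{enumerate}
\item[(i)] If $L\le\sqrt k$, then
\[
\frac{cL}{\sqrt{Nk}}\le\Risk(N,k,L)\le\frac{CL}{\sqrt{Nk}},
\]
and the unbiased estimator \eqref{eq:estimator} attains the upper bound.
\item[(ii)] If $L\ge\sqrt k$ and $\psi=\min(\lambda,L^*/L)$, then $\;c\,e^{-C\psi}\le\Risk(N,k,L)\le C e^{-c\psi}$.
\end{enumerate}
Consequently, along any sequence of $(N,k,L)$, we have $\Risk(N,k,L)\to0$ if and only if $L/L^*\to0$.
\end{theorem}

If the sites were known to share their tails, they would form one site with $Nk$ excesses. Part (i) shows that this knowledge does not improve the rate when $L\le\sqrt k$. It does improve the range, which would then be $L=o(\sqrt{Nk})$. With heterogeneous tails the range is
\[
L=o\big(\sqrt k\,\lambda^{3/2}+\lambda^2\big).
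\]
For one site this is the usual condition $L=o(\sqrt k)$ \citep{deuber,carl}. For $k=2$ it permits extrapolation factors $N^{o(\log N)}$, which can exceed every power of the total number of excesses. The loss is a relative error for the mean quantile excess only when that mean is of order $q_L(\bar\xi)$.

The estimator in part (ii) applies the signal to a polynomial approximation of $q_L$. The pairing of polynomial approximation with moment-matching priors goes back to \citet{lepski} and \citet{cai}. \citet{orlitsky} found a logarithmic limit of a similar kind for predicting unseen species.

\subsection{Observational records with approximate tails}\label{sec:obs}

We now drop Assumption~\ref{ass:pot} and write $p=1-\tau$.

\begin{assumption}[Observational design]\label{ass:design}
The sites are independent. Site $s$ supplies $n$ independent copies of $(Y,D,X)$, with $Y=Y_D$ and $(Y_0,Y_1)\perp D\mid X$. Let $\pi_{s,d}(X)=\Pr(D=d\mid X)$. For some $\eta\in(0,1/2]$, we have working scores $\hat\pi_{s,d}$ with values in $[\eta,1]$ and $|\pi_{s,d}/\hat\pi_{s,d}-1|\le\epsilon_\pi\le1/2$. They are fixed, or are fitted to independent data on which we condition.
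\end{assumption}

\begin{assumption}[Approximate tails]\label{ass:tail}
There are constants $\beta,K_0>0$ and $p_0\in(0,1)$ such that the following holds for each $(s,d)$. The law of $Y_d$ is continuous. For some $\mu_{s,d}\in\R$, $\sigma_{s,d}>0$ and $\xi_{s,d}\in\Xi$, let $F^\circ$ and $f^\circ$ be the distribution function and density of $\mu_{s,d}+\sigma_{s,d}q_E(\xi_{s,d})$. On the half-line $\{y:\bar F^\circ(y)\le p_0\}$, the law of $Y_d$ has a density $f$ with
\[
|f(y)-f^\circ(y)|\le K_0\,\bar F^\circ(y)^\beta f^\circ(y).
\]
\end{assumption}

This is the standard polynomial neighbourhood of a GPD \citep{falk}. It leaves the body of the distribution unrestricted. It excludes tails, such as the Gaussian, that approach the GPD only at a logarithmic rate.

We adjust for confounding by rejection sampling. At site $s$, retain each unit with $D=d$ independently with probability $\eta/\hat\pi_{s,d}(X)$. Let $n'$ be the number retained and $V$ the $(k+1)$th largest retained outcome. From the $k$ excesses over $V$, listed in their original order, compute
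\begin{equation}\label{eq:obsest}
\hat Q_{s,d}=V+S_k[g],\qquad g(z)=\frac1z\Big\{p^{-z}\prod_{i=k+1}^{n'}\Big(1-\frac zi\Big)-1\Big\}.
\end{equation}
Set $\hat Q_{s,d}=0$ if $n'\le k$, and define $\hat\delta_s$ and $\hat\delta$ as before. The product corrects for the randomness of the threshold, whose effect would not otherwise average out across sites. Put
\[
L=\log\frac{k}{np},\quad \epsilon=\epsilon_\pi+\Big(\frac kn\Big)^{\beta},\quad
\omega_{s,d}=\sigma_{s,d}\Big(\frac nk\Big)^{\xi_{s,d}}\{1+q_L(\xi_{s,d})\},\quad
\bar\omega^2=\frac1N\sum_{s,d}\omega_{s,d}^2 .
\]
Thus $\omega_{s,d}$ is the GPD scale at level $1-k/n$ plus the distance extrapolated from that level.

\begin{theorem}[The pooled rate without homogeneity]\label{thm:obs}
Let Assumptions~\ref{ass:design} and~\ref{ass:tail} hold. Suppose that $k\ge2$, $0\le L\le K\sqrt k$ and $\sqrt k\,\epsilon\le K$ for a constant $K$. Constants may now depend also on $\eta,\beta,p_0,K_0$ and $K$.
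\begin{enumerate}
\item[(i)] For $n\ge C$ and $x>0$, with probability at least $1-x^{-2}-CNe^{-cn}$,
\[
|\hat\delta-\bar\delta|\le C\bar\omega(1+L)\Big(\frac{x}{\sqrt{Nk}}+\epsilon\Big).
\]
\item[(ii)] Suppose that $N\to\infty$, $\sqrt{Nk}\,\epsilon\to0$, and both $L$ and $\max\omega_{s,d}/\min\omega_{s,d}$ are bounded. Then \eqref{eq:ci} has asymptotic coverage at least $1-\alpha$.
\item[(iii)] Let $n\to\infty$, $N\le n^{2\beta}$, $k=\lceil2(n^{2\beta}/N)^{1/(2\beta+1)}\rceil$, $L\ge1$ and $\epsilon_\pi=O\{(Nn)^{-\beta/(2\beta+1)}\}$. Then, uniformly over the model,
\[
\hat\delta-\bar\delta=O_P\big\{\bar\omega L\,(Nn)^{-\beta/(2\beta+1)}\big\}.
\]
Conversely, every estimator has error at least $c\,\bar\omega L(Nn)^{-\beta/(2\beta+1)}$ with probability at least $1/4$ under some law in the model. This holds even for identical sites with known propensity score $1/2$.
\end{enumerate}
\end{theorem}

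The rate in (iii) is the rate of \citet{hall} for a sample of size $Nn$, multiplied by the usual extrapolation factor. An optimal analysis of such a sample uses about $(Nn)^{2\beta/(2\beta+1)}$ exceedances. The condition $N\le n^{2\beta}$ says exactly that this amounts to at least one per site.

\section{Conclusion}\label{sec:conclusion}

GPD extrapolation with shape below one can be carried out without bias from two excesses. Regional extreme effects can therefore be estimated with a bounded number of exceedances per site and no model linking the tails. For moderate extrapolation, multiplying the number of sites improves the rate as much as multiplying the number of exceedances. For distant extrapolation it does much less, and Theorem~\ref{thm:minimax} gives the exact limit.

Some questions remain. Unbiasedness under the GPD model does not need independence between sites, but our variance bounds and intervals use it. The constants in the risk bounds are not sharp, and rejection sampling discards a constant fraction of the data. We do not know the minimax rate under Assumption~\ref{ass:tail} when $N\gg n^{2\beta}$. We have not assessed the estimators numerically.

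\appendix
\section{Proofs from Sections~\ref{sec:signal} and~\ref{sec:theory}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:pair}}

If $\xi=0$, then $U=Z_1/(Z_1+Z_2)$ is uniform and independent of $\bar Z$. Since $R/(1+R)=(2U-1)^2$, the variable $R$ has law $F_0$, and both identities follow.

Let $\xi\ne0$ and write $Z_j=\sigma(e^{\xi E_j}-1)/\xi$. Put $v=\xi(E_1+E_2)$, $t=|\xi(E_1-E_2)|/2$ and $w=e^{v/2}\cosh t$. Given $v$, the variable $t$ is uniform on $(0,|v|/2)$, and
\[
\bar Z=\frac\sigma\xi(w-1),\qquad R=\frac{w^2-e^v}{e^v+1-2w}.
\]
As $t$ crosses this interval, $R$ increases from $0$ to $\infty$. It equals $r$ when $w=\{(r+1)(r+e^v)\}^{1/2}-r$. Let $\vartheta(x)=\operatorname{arsinh}\{(re^{-x})^{1/2}\}$. By the addition formula for $\cosh$, this value of $w$ corresponds to $t=|\vartheta(0)-\vartheta(v)|$. The difference $\vartheta(0)-\vartheta(v)$ has the sign of $v$, and $\vartheta'(x)=-F_0(re^{-x})/2$. Hence
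\[
\Pr(R\le r\mid v)=\frac2v\{\vartheta(0)-\vartheta(v)\}=\frac1v\int_0^vF_0(re^{-x})\,dx .
\]
Similarly,
\begin{align*}
\E(w\1\{R\le r\}\mid v)&=\frac2v\,e^{v/2}\sinh\{\vartheta(0)-\vartheta(v)\}\\
&=\frac2v\Big\{\sqrt{r(r+e^v)}-\sqrt{r(r+1)}\Big\}=\frac1v\int_0^ve^xF_0(re^{-x})\,dx .
\end{align*}
Given $v$, the variable $\xi E_1$ is uniform between $0$ and $v$. The two displays therefore prove both identities conditionally on $v$, with $E=E_1$ and $\varphi=\1_{(0,r]}$. Conditionally, each side defines a finite positive measure, so the identities extend to all $\varphi\ge0$. Integrating over $v$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:deconv}}

Let $w$ be purely imaginary and let $\mathrm B$ denote the beta function. Since $R_0/(1+R_0)\sim\mathrm{Beta}(1/2,1)$, we have $\E R_0^w=\mathrm B(1/2+w,1-w)/2$. Cauchy's integral \citep[formula 5.12.5]{nist} states that, for $a>0$ and complex $b$,
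\[
\int_0^{\pi/2}(\cos t)^{a-1}\cos(bt)\,dt=\frac{\pi}{2^aa\,\mathrm B\{(a+b+1)/2,(a-b+1)/2\}}.
\]
Take $a=1/2$ and $b=2w-1/2$, and use $1+e^{\mathrm iy}=2\cos(y/2)e^{\mathrm iy/2}$. This gives $\K[e^{wz}](x)=e^{wx}/\E R_0^w$, which is the claim for $H(z)=e^{wz}$.

For general $H$, let $H_\varepsilon(z)=H(z)e^{-\varepsilon z^2}$. Shifting the contour to $\operatorname{Im}z=\pm3\pi/2$ shows that its Fourier transform at frequency $\theta$ is $O(e^{-3\pi|\theta|/2})$. Thus, on $|\operatorname{Im}z|\le\pi$, the function $H_\varepsilon$ is an absolutely and uniformly convergent integral of the functions $e^{\mathrm i\theta z}$. Fubini's theorem gives the claim for $H_\varepsilon$. Now let $\varepsilon\downarrow0$. Dominated convergence applies because $\log R_0$ has moments of every order and $|1+e^{\mathrm iy}|^{-1/2}$ is integrable. \qed

\subsection{Proof of Lemma~\ref{lem:moment}}

\noindent\textbf{One pair.}
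Put $\ell=\pi+|\log R|$. On $|\operatorname{Im}z|\le\pi$ we have $|z/(e^z-1)|\le C(1+|z|)/(1+e^{\operatorname{Re}z})$. Also $\bar Z/(1+R)=2Z_1Z_2/(Z_1+Z_2)\le2\min(Z_1,Z_2)$. Therefore
\begin{equation}\label{eq:pathwise}
|a_m|\le C\min(Z_1,Z_2)\frac{\ell^{m+1}}{(m+1)!},\qquad |b_m|\le C\frac{\ell^m}{m!}.
\end{equation}
By Lemma~\ref{lem:pair}, $\E e^{c\ell}\le C$ uniformly on $\Xi$. Moreover $\ell^m/m!\le\theta^{-m}e^{\theta\ell}$ for every $\theta>0$. The minimum has the law of $\sigma q_{E/2}(\xi)$, so its $L^r$ norm is at most $C\sigma$ for a fixed $r\in(\nu,2/\bar\xi)$. H\"older's inequality with $\theta$ small gives
\[
\|a_m\|_\nu\le\sigma C^{m+1},\qquad \|b_m\|_\nu\le C^m .
\]
Apply Lemma~\ref{lem:pair}, condition on $E$, and apply Lemma~\ref{lem:deconv}. This is permitted because the poles of $z/(e^z-1)$ lie outside the strip. We obtain
\[
\E b_m=\frac{\E(\xi E)^m}{m!}=\xi^m,\qquad \E a_m=\sigma\xi^m\frac{\E E^{m+1}}{(m+1)!}=\sigma\xi^m .
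\]
It follows that $\E A_j(t)=\sigma e^{t\xi}$, $\E B_j(t)=e^{t\xi}$ and $\E G(t)=\sigma e^{t\xi}$ for all complex $t$.

\medskip\noindent\textbf{Several pairs.}
Let $\tilde B(u)=e^{-u\xi}B_1(u)$. It has mean one, and $\|\tilde B(u)-1\|_\nu\le e^{C|u|}-1$ because $b_0=1$. For $|u|\le1$, use the inequality $|1+w|^\nu\le1+\nu\operatorname{Re}w+C(|w|^2+|w|^\nu)$. For $|u|>1$, use the triangle inequality. Together they give
\[
\|\tilde B(u)\|_\nu\le\exp\{C\min(|u|,|u|^2)\}.
\]
By independence of the pairs, $\tilde G(t)=e^{-t\xi}G(t)/\sigma$ satisfies
\[
\|\tilde G(t)\|_\nu\le C\exp\{C|t|/J+C\min(|t|,|t|^2/J)\}.
\]
For $i\ge1$, the right side is at most $C^i$ on the circle $|t|=\{i(i+k)\}^{1/2}$, because $k\le3J$. Cauchy's formula and $\E\tilde G\equiv1$ then give
\[
\E\tilde G^{(i)}(0)=0,\qquad \|\tilde G^{(i)}(0)\|_\nu\le\frac{C^i\,i!}{\{i(i+k)\}^{i/2}}\le\Big(\frac{Ci}{i+k}\Big)^{i/2}.
\]
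The variable $\tilde G(0)$ is an average of $J$ independent copies of $a_0/\sigma$. The Marcinkiewicz--Zygmund inequality gives $\|\tilde G(0)-1\|_\nu\le C/\sqrt k$.

By \eqref{eq:pathwise}, $G$ is almost surely entire of exponential type. The series defining $S_k[g]$ thus converges absolutely and may be re-expanded about $\xi$. Since $S_k[(z-\xi)^i]=\sigma\tilde G^{(i)}(0)$,
\[
S_k[g]=\sigma\sum_{i\ge0}\frac{g^{(i)}(\xi)}{i!}\,\tilde G^{(i)}(0).
\]
This series converges in $L^\nu$ because $g$ is entire. Both assertions follow. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

We use two standard facts. First, V.~Markov's inequality implies that a polynomial $P$ of degree at most $m$, bounded by one on an interval of length $l$, satisfies
\begin{equation}\label{eq:markov}
|P^{(i)}|\le(2m^2/l)^i/i!
\end{equation}
on that interval. Second, let $\varepsilon_m$ be the error of best uniform approximation of a continuous function $f$ on a compact interval by polynomials of degree at most $m$. Then there are probability measures $\mu_0,\mu_1$ on the interval, with the same first $m$ moments, such that $\int f\,d\mu_1-\int f\,d\mu_0=2\varepsilon_m$. This is the Hahn--Banach duality used by \citet{lepski}.

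\medskip\noindent\textbf{Upper bounds.}
The upper bound in (i) follows from \eqref{eq:qbound} and independence.

For (ii) we use a random Chebyshev expansion, as in \citet{sachdeva}. Let $\rho=(\bar\xi-\underline\xi)/2$ and $x=1+(\xi-\bar\xi)/\rho\in[-1,1]$. Draw $t$ from the density $e^{t\bar\xi}/q_L(\bar\xi)$ on $(0,L)$. Given $t$, let $M$ be the difference of two independent Poisson variables with mean $t\rho/2$. Then $\E\{\cos(M\phi)\mid t\}=e^{t\rho(\cos\phi-1)}$. With $T_m$ the Chebyshev polynomials, this yields
\[
q_L(\xi)/q_L(\bar\xi)=\E\,T_{|M|}(x).
\]
Let $g(\xi)=\E[T_{|M|}(x)\1\{|M|\le M_0\}]$, where $M_0^2=c_0L^*$ and $c_0$ is chosen below. This polynomial has degree at most $M_0$ and is bounded by one on $\Xi$. Since $\E e^{uM}\le e^{\rho Lu^2}$ for $|u|\le1$, and $L^*\ge\lambda^2$,
\[
\sup_\Xi|g-q_L/q_L(\bar\xi)|\le\Pr(|M|>M_0)\le2e^{-c\min(M_0^2/L,\,M_0)}\le2e^{-c\psi}.
\]
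By \eqref{eq:markov} and $i!\ge(i/e)^i$, the $i$th term of the series in \eqref{eq:moment} is at most
\[
\Big\{\frac{C_1M_0^2}{i^{3/2}(i+k)^{1/2}}\Big\}^i\le\big\{C_1c_0\max(1,\lambda^2/i^2)\big\}^i,
\]
where $C_1$ does not depend on $c_0$. Choose $c_0=1/(64C_1)$. Since $\sum_{i\ge1}\{\lambda/(8i)\}^{2i}\le e^{\lambda/4}$, the standard deviation of $S_k[g]$ is at most $CN^{1/4}$. Replace $S_k[q_L]$ by $q_L(\bar\xi)S_k[g]$ in \eqref{eq:estimator}. The resulting estimator has normalised risk at most $CN^{-1/4}+Ce^{-c\psi}\le Ce^{-c\psi}$.

\medskip\noindent\textbf{A two-point lower bound.}
Fix the control arm. In the treated arm take $\sigma_{s,1}=\xi_{s,1}=\bar\xi(1-u_s)$ with $0\le u_s\le1/2$. The data at site $s$ are equivalent to $k$ copies of $(1-u_s)E$. Up to a known shift and a known factor of at least $\bar\xi$, the normalised target is
\[
\Theta=\frac1N\sum_se^{-L\bar\xi u_s}.
\]
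Compare $u_s\equiv0$ with $u_s\equiv1/(2\sqrt{Nk})$. By \eqref{eq:kernel}, the $\chi^2$ divergence is at most $1/3$. Le Cam's two-point method gives
\begin{equation}\label{eq:twopoint}
\Risk\ge c\min(1,L/\sqrt{Nk}).
\end{equation}
This completes (i). For $L\ge\sqrt k$ it gives $\Risk\ge cN^{-1/2}\ge ce^{-\lambda/2}$. That proves (ii) whenever $\psi\ge c_2\lambda$, for any fixed $c_2\in(0,1)$. We may therefore assume $\psi=L^*/L<c_2\lambda$, with $c_2$ as small as needed.

\medskip\noindent\textbf{Moment matching.}
Let $m=\lceil\lambda\rceil$ and $h=\{\lambda/(\lambda+k)\}^{1/2}/20$. Let $\varepsilon_m$ be the best approximation error for $u\mapsto e^{-L\bar\xi u}$ on $[0,h]$. It is also the error for $e^{-x}$ on $[0,l]$, where
\[
l=L\bar\xi h=\frac{\bar\xi\lambda^2}{20\psi}.
\]
Put $j=\lceil44m^2/l\rceil\le1+C\psi$. For small $c_2$ we have $j\le l$. The best approximant $P$ is bounded by $2$ on $[0,l]$, so \eqref{eq:markov} gives $|P^{(j)}|\le2\{2em^2/(lj)\}^j\le2\cdot8^{-j}$. Take the $j$th forward difference at zero, with step one, of $e^{-x}-P(x)$. It shows that
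\[
2^j\varepsilon_m\ge(1-e^{-1})^j-2\cdot8^{-j}\ge2^{-j-1}.
\]
Hence $\varepsilon_m\ge ce^{-C\psi}$, and it remains to prove $\Risk\ge c\varepsilon_m$. If $N\varepsilon_m^2<8$, this follows from \eqref{eq:twopoint}.

Otherwise, draw the $u_s$ independently from one of the dual measures $\mu_0,\mu_1$ on $[0,h]$. Let $P_0,P_1$ be the resulting laws at one site. The Cauchy--Schwarz inequality and the power series of \eqref{eq:kernel} give
\[
\|P_1-P_0\|_1^2\le\sum_{i>m}\binom{k+i-1}{i}\Big\{\int u^i\,d(\mu_1-\mu_0)\Big\}^2
\le\sum_{i>m}\Big\{\frac{e(k+i)h^2}{i}\Big\}^i\le\sum_{i>m}\Big(\frac e{400}\Big)^i\le e^{-4\lambda}.
\]
The total variation distance between the $N$-site laws is thus below $1/4$. The two prior means of $\Theta$ differ by $2\varepsilon_m$. By Chebyshev's inequality, $\Theta$ is within $\varepsilon_m/2$ of its mean with probability at least $7/8$ under each prior. Any estimator defines a test that selects the nearer prior mean, and the two error probabilities of that test sum to at least $3/4$. Under one of the priors, the estimator must therefore miss $\Theta$ by at least $\varepsilon_m/2$ with probability at least $1/4$. This proves (ii).

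\medskip\noindent\textbf{The consistency criterion.}
By passing to subsequences, we may treat the two regimes separately. In (i), both $L/\sqrt{Nk}$ and $L/L^*$ vanish if $N\to\infty$, and they are comparable if $N$ is bounded. In (ii), $\Risk\to0$ exactly when $\psi\to\infty$. There $L^*/L\le2\lambda^2$, so $\psi\to\infty$ exactly when $L^*/L\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:obs}}

The condition $\sqrt k\,\epsilon\le K$ makes $k/n$ as small as we wish once $n\ge C$. Decrease $p_0$ so that $K_0p_0^\beta\le1/2$. Fix $\nu'\in(2,\nu)$. Until Step~5 we work with one site and arm, and omit their indices.

\medskip\noindent\textbf{Step 1: the retained sample.}
Each unit is retained with probability at least $\eta/2$. Outside an event of probability $2Ne^{-cn}$, all the sizes $n'$ lie in $[\eta n/4,n]$. We condition on such sizes. The retained samples are then independent across sites and arms, and each consists of independent draws from a law $F^*$. By unconfoundedness, the density of $F^*$ relative to the law of $Y_d$ is
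\[
\frac{\E(\pi/\hat\pi\mid Y_d=y)}{\E(\pi/\hat\pi)}.
\]
This ratio lies in $[1/3,3]$ and equals $1+O(\epsilon_\pi)$.

Put $U=\bar F^*(V)$ and $\epsilon(U)=\epsilon_\pi+U^\beta$. R\'enyi's representation gives $-\log U=\sum_{i=k+1}^{n'}E_i/i$. Its mean lies between $\log(n/k)-C$ and $\log(n/k)$. Let $\Delta=\sum_{i=k+1}^{n'}(E_i-1)/i$. For each fixed $r\ge1$,
\begin{equation}\label{eq:Umoments}
\|e^{\xi\Delta}\|_3\le C,\qquad\|\Delta\|_r\le\frac{C_r}{\sqrt k},\qquad
\|\epsilon(U)\|_r\le C_r\epsilon,\qquad \E e^{rk\epsilon(U)^2}\le C_r .
\end{equation}
The first two bounds follow from $\E e^{t\Delta}=\prod_ie^{-t/i}/(1-t/i)$ and $3\bar\xi<3\le k+1$. For the others, a binomial tail bound gives $\Pr(U>tk/n)\le e^{-ctk}$ for $t\ge C$. This proves the third bound. It also gives
\[
\E e^{2rkU^{2\beta}}\le e^{2rK^2t^{2\beta}}+e^{2rk-ctk},
\]
which proves the fourth on taking $t$ to be a large constant. The event $\mathcal E=\{U<p_0/6\}$ likewise has probability at least $1-e^{-cn}$.

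\medskip\noindent\textbf{Step 2: the signal under an exact GPD.}
Let $L'=\log(1/p)-\sum_{i=k+1}^{n'}1/i$, so that $L\le L'\le L+C$. Let $\Pi(z)=\prod_{i=k+1}^{n'}(1-z/i)e^{z/i}$. The function in \eqref{eq:obsest} is
\[
g(z)=\Pi(z)q_{L'}(z)+\{\Pi(z)-1\}/z .
\]
Since $|(1-w)e^w|\le e^{|w|^2/2}$, we have $|\Pi(z)|\le e^{|z|^2/(2k)}$. Using the maximum principle for the second term near zero, we obtain
\[
\sup_{|z-\xi|\le r}|g(z)|\le C\{1+q_L(\xi)\}\,e^{L'r+r^2/k}.
\]
Apply Cauchy's estimate to $g^{(i)}(\xi)$ with $r=i^{1/4}\min(i,k)^{1/2}/(1+L)$. The $i$th term in \eqref{eq:moment} is then at most
\[
C\{1+q_L(\xi)\}\,e^{Ci^{3/4}}\Big\{\frac{C(1+L)}{\sqrt k\,i^{1/4}}\Big\}^i .
\]
Now sum over $i$, using $L\le K\sqrt k$. For exact $\mathrm{GPD}(\sigma',\xi)$ excesses, $S_k[g]$ has mean $\sigma'g(\xi)$ and
\begin{equation}\label{eq:gbound}
\|S_k[g]-\sigma'g(\xi)\|_\nu\le C\sigma'\{1+q_L(\xi)\}(1+L)/\sqrt k .
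\end{equation}

\medskip\noindent\textbf{Step 3: change of measure.}
On the half-line in Assumption~\ref{ass:tail}, the ratio $f^*/f^\circ$ lies in $[1/6,9/2]$. On $\mathcal E$, therefore, $V$ belongs to that half-line, and $U^\circ=\bar F^\circ(V)$ satisfies $|\log(U^\circ/U)|\le C\epsilon(U)$. Given $V$, the excesses are independent. Their density is that of $\mathrm{GPD}(\sigma_V,\xi)$ multiplied by a bounded factor $1+O\{\epsilon(U)\}$, where
\[
\sigma_V=\sigma(U^\circ)^{-\xi}\le C\sigma(n/k)^\xi e^{\xi\Delta}.
\]
That factor has mean one under the GPD. So, under the GPD, the likelihood ratio $\Lambda$ of the $k$ excesses satisfies $\E\Lambda^r\le e^{C_rk\epsilon(U)^2}$ for each fixed $r\ge2$. In particular $\|\Lambda-1\|_2\le C\sqrt k\,\epsilon(U)e^{Ck\epsilon(U)^2}$.

Write $\zeta=S_k[g]-\sigma_Vg(\xi)$. Combining these bounds with \eqref{eq:gbound} and H\"older's inequality gives, on $\mathcal E$,
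\begin{equation}\label{eq:zeta}
\begin{aligned}
|\E(\zeta\mid V)|&\le C\omega(1+L)\,\epsilon(U)\,e^{\xi\Delta+Ck\epsilon(U)^2},\\
\E(|\zeta|^{\nu'}\mid V)^{1/\nu'}&\le C\omega(1+L)\,k^{-1/2}\,e^{\xi\Delta+Ck\epsilon(U)^2}.
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 4: the random threshold.}
We have $\hat Q=m(U^\circ)+\zeta$ on $\mathcal E$, where
\[
m(u)=\mu+\sigma q_{\log(1/u)}(\xi)+\sigma u^{-\xi}g(\xi).
\]
Since $\E U^{-\xi}=\prod_{i=k+1}^{n'}(1-\xi/i)^{-1}$, the definition of $g$ says that $1+\xi g(\xi)=p^{-\xi}/\E U^{-\xi}$. Hence $\E m(U)$ is exactly the quantile $Q^\circ=\mu+\sigma q_{\log(1/p)}(\xi)$ of $F^\circ$, and
\begin{equation}\label{eq:m}
m(U)-Q^\circ=\sigma p^{-\xi}\,\frac{q_\Delta(\xi)-\E q_\Delta(\xi)}{\E e^{\xi\Delta}}.
\end{equation}
Here $\E e^{\xi\Delta}\ge1$, $\sigma p^{-\xi}\le\omega$ and $|q_\Delta(\xi)|\le|\Delta|(1+e^{\xi\Delta})$. By \eqref{eq:Umoments}, $\|m(U)-Q^\circ\|_{\nu'}\le C\omega/\sqrt k$.

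The derivative of $m$ with respect to $\log u$ is $-\sigma p^{-\xi}u^{-\xi}/\E U^{-\xi}$. Thus, on $\mathcal E$,
\[
|m(U^\circ)-m(U)|\le C\omega e^{\xi\Delta}\epsilon(U).
\]
The true quantile $Q$ satisfies $\bar F^\circ(Q)=p\{1+O(p^\beta)\}$. As $p\le k/n$, it follows that $|Q-Q^\circ|\le C\omega\epsilon$.

Let $\varrho=(\hat Q-Q)\1_{\mathcal E}$. Combine the preceding bounds with \eqref{eq:Umoments}, \eqref{eq:zeta} and H\"older's inequality. The contribution of $\mathcal E^c$ is absorbed because $\epsilon\ge n^{-\beta}$. We obtain
\begin{equation}\label{eq:site}
\|\varrho\|_{\nu'}\le\frac{C\omega(1+L)}{\sqrt k},\qquad
\big\|\E(\varrho\mid V)-\{m(U)-Q^\circ\}\big\|_2\le C\omega(1+L)\epsilon .
\end{equation}
In particular, $|\E\varrho|\le C\omega(1+L)\epsilon$.

\medskip\noindent\textbf{Step 5: aggregation.}
All $2N$ events $\mathcal E$ hold with probability at least $1-2Ne^{-cn}$. Independence, \eqref{eq:site} and Chebyshev's inequality prove (i).

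For (ii) we also need a lower bound on the variance. From \eqref{eq:m} and the moment generating function of $\Delta$,
\[
\operatorname{Cov}\{m(U),\Delta\}=\sigma p^{-\xi}\sum_{i=k+1}^{n'}\frac1{i(i-\xi)}\ge\frac{c\,\omega}{k},
\]
where we used that $L$ is bounded. Since $\Var\Delta\le1/k$, we get $\Var m(U)\ge c\omega^2/k$. By \eqref{eq:site} and $\sqrt k\,\epsilon\to0$, eventually $\Var\varrho\ge\Var\E(\varrho\mid V)\ge c\omega^2/k$. The proof of Theorem~\ref{thm:clt}(i) now applies to the variables $\delta_s+\varrho_{s,1}-\varrho_{s,0}$, centred at their means, with $\nu'$ in place of $\nu$. The average of those means differs from $\bar\delta$ by $O(\bar\omega\epsilon)=o(\bar\omega/\sqrt{Nk})$. The hypotheses also force $n\to\infty$ and $N=o(n^{2\beta})$, so the excluded events have vanishing probability. This proves (ii).

In (iii), both $(Nk)^{-1/2}$ and $(k/n)^\beta$ are of order $(Nn)^{-\beta/(2\beta+1)}$. The upper bound follows from (i).

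\medskip\noindent\textbf{Step 6: the lower bound.}
We use a two-point argument of the type in \citet{hall}. Take identical sites and assign treatment by a fair coin. Let $\xi=\bar\xi$, $t_0=\log(n/k)$ and $h=c_3/\sqrt{Nk}$. The control outcome has the law of $e^{\xi E}$. The treated outcome has the law of either
\[
e^{\xi E}\qquad\text{or}\qquad\exp[\xi\{E-h(E-t_0)_+\}].
\]
The first is an exact GPD. For the second, let $F^\circ$ be the law of $\exp[\xi\{ht_0+(1-h)E\}]$, a shifted GPD with shape $\xi(1-h)$. At the point where $\bar F^\circ=e^{-t}$, the ratio $f/f^\circ$ equals one if $t>t_0$, and equals $(1-h)e^{-h(t_0-t)}$ if $t<t_0$. Our choice of $k$ gives $h\le c_3(k/n)^\beta$. So for $t<t_0$ and small $c_3$,
\[
|f/f^\circ-1|\le h(1+t_0-t)\le Che^{\beta(t_0-t)}\le K_0e^{-\beta t}.
\]
Both laws therefore satisfy Assumption~\ref{ass:tail}.

By \eqref{eq:kernel}, the $\chi^2$ divergence for one observation is at most $(k/n)h^2/(1-h^2)$. For all $Nn$ observations it is at most $e^{2c_3^2}-1\le1$, so the total variation distance is at most $1/2$. Since $hL\le c_3K$, the two values of $\bar\delta$ differ by $p^{-\xi}(1-e^{-\xi hL})\ge cp^{-\xi}hL$. Under both laws, $\bar\omega\le\sqrt2\,p^{-\xi}$. Le Cam's method completes the proof. \qed

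\end{document}
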